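# Uniqueness and continuity of the optimal moduli in the Isotropic Material Design with the $L^p$ cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least compliant isotropic body whose bulk and shear moduli obey an $L^p$ cost condition, $1<p<\infty$. Bołbotowski, Czarnecki and Lewiński introduced two versions of this problem, vp-IMD and sp-IMD. They obtained optimal moduli in $L^p$ and proved uniqueness for the first version only. We show that the second version also has a unique optimal design and stress, in two and three dimensions, although neither its cost nor its stress energy is strictly convex. The result covers arbitrary admissible tractions and finitely many point forces, together with a wide class of body forces. For both versions we prove interior differentiability and higher integrability of the stress. In the plane, the stress and the moduli are continuous wherever the body force is locally Lipschitz, and Hölder continuous in the case of vp-IMD.

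## 1. Introduction

### 1.1. On the Isotropic Material Design with the $L^p$ cost

The Isotropic Material Design (IMD) method of Czarnecki [8] seeks a bulk modulus $k\ge0$ and a shear modulus $\mu\ge0$ that minimize the compliance of a body $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$. The cost is the integral of the trace of the Hooke tensor, $dk+2\beta^2\mu$, where
$$\beta^2=\tfrac12d(d+1)-1=\tfrac12(d-1)(d+2).$$
Its solutions are in general measures [2].

In [1] the cost condition was replaced by one of
$$\text{(vp)}\quad\int_\Omega\big[(dk)^p+\beta^2(2\mu)^p\big]\le\Lambda^p,\qquad\qquad\text{(sp)}\quad\int_\Omega(dk+2\beta^2\mu)^p\le\Lambda^p.\tag{1.1}$$
Convex costs for a scalar conductivity had been treated earlier in [4].

The main result of [1], Theorems 5.1 and 5.2 there, reduces both problems to systems of non-linear elasticity. It yields moduli in $L^p$ and a stress in $L^r$, where $r=2p/(p+1)$. Uniqueness is proved for vp-IMD and left open for sp-IMD, see [1, Section 8.2]. No further regularity is obtained, so the theory does not exclude a blow-up of the moduli at unloaded interior points.

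### 1.2. On related regularity and rigidity results

In the plane, Hölder continuity of strains is known for power-law energies of the Euclidean norm of the strain [6], and for the corresponding Stokes systems [10]. Planar continuity results for plasticity and Bingham fluids are found in [12, 16]. We use the framework common in this field: difference quotients, Caccioppoli inequalities and Widman's hole filling.

These results do not cover the energies of [1]. The vp-IMD law degenerates separately in the trace and in the deviator. It resembles the scalar orthotropic $p$-Laplacian, whose planar $C^1$ regularity was proved in [3] with the help of a maximum principle. The sp-IMD energy is neither differentiable nor strictly convex.

Our uniqueness proof rests on a sign property of divergence-free fields of definite tensors. For $d=2$ the Airy function links this property to known results on Hessians with positive determinant [18] and on the reduced Beltrami equation, see [9, Corollary 1.7]. Hessians in higher dimensions are treated in [15], but for $d=3$ a stress field is not described by a Hessian. We use instead the classical Cosserat spectrum of the ball, which produces exactly the constant $\beta$ of (1.1).

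### 1.3. Three improvements of the well-posedness theorem

For every $p\in(1,\infty)$ we strengthen the main result of [1] as follows.

**I. Uniqueness (Theorem 4.1).** The sp-IMD design and stress are unique if an open part of the boundary is not clamped and the load is locally in $H^{-1}$ inside $\Omega$. The load may be arbitrary on a closed null set that does not disconnect $\Omega$. A fully clamped body is covered when the body force is locally in $W^{1,r}$.

**II. Differentiability and integrability (Theorems 3.4 and 3.5).** In both methods the stress is locally in $W^{1,r}$ wherever the body force is. It is locally in $L^s$ wherever the load is in $W^{-1,s}$, for $r<s<\infty$ if $d=2$ and $r<s<3r$ if $d=3$.

**III. Continuity (Theorems 5.1 and 5.2).** For $d=2$, the stress and both moduli are continuous wherever the body force is locally Lipschitz. The modulus of continuity is of Hölder type for vp-IMD and of logarithmic type for sp-IMD.

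### 1.4. Conventions and notation

The domain $\Omega$ is bounded, connected and Lipschitz. We fix
$$p\in(1,\infty),\qquad r=\frac{2p}{p+1}\in(1,2),\qquad r'=\frac r{r-1}.$$
Symmetric tensors form the space $E^2_s$, and $|\cdot|$ is the Euclidean norm. As in [1], $\operatorname{Tr}\tau=\operatorname{tr}\tau/\sqrt d$, so that
$$\tau\cdot\varepsilon=\operatorname{Tr}\tau\operatorname{Tr}\varepsilon+\operatorname{dev}\tau\cdot\operatorname{dev}\varepsilon.$$
The symmetric gradient is $\varepsilon(v)$. For a stress $\sigma$ and a strain $\varepsilon$ we abbreviate
$$a=\operatorname{Tr}\sigma,\qquad D=\operatorname{dev}\sigma,\qquad t=\operatorname{Tr}\varepsilon,\qquad e=\operatorname{dev}\varepsilon.$$

For a ball $B$, the concentric dilate is $\lambda B$, the mean value of $g$ is $\langle g\rangle_B$, and $\|g\|_{s,B}=\langle|g|^s\rangle_B^{1/s}$ is the *averaged* norm. A distribution lies in $W^{-1,s}_{\rm loc}$ if it is locally the divergence of an $L^s$ matrix field, and $H^{-1}_{\rm loc}=W^{-1,2}_{\rm loc}$. Unless stated otherwise, $C,c>0$ depend only on $d$ and $p$.

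Sobolev functions are represented so as to have classical partial derivatives a.e. Their gradients vanish a.e. on level sets.

## 2. Auxiliary results on self-equilibrated stresses

### 2.1. Fields with values in a cone of definite tensors

The difference of two optimal sp-IMD stresses will take values in the double cone
$$\mathcal K=\{\tau\in E^2_s:\ \beta|\operatorname{dev}\tau|\le|\operatorname{Tr}\tau|\}.$$
A trace-free tensor $N$ satisfies
$$|Ny|\le\sqrt{(d-1)/d}\;|N||y|\qquad(y\in\mathbb R^d).\tag{2.1}$$
Put $\kappa=\sqrt{d-1}/\beta=\sqrt{2/(d+2)}<1$. By (2.1), if $\tau\in\mathcal K$ and $\operatorname{tr}\tau\ge0$, all eigenvalues of $\tau$ are at least $(1-\kappa)\operatorname{tr}\tau/d$. In particular, the non-zero elements of $\mathcal K$ are invertible.

The next lemma is a known doubling property, cf. [11] and the virial argument in [13].

**Lemma 2.1.** *Let $U$ be open and connected. Let $\tau\in L^1_{\rm loc}(U;\mathcal K)$ be divergence-free with $\operatorname{tr}\tau\ge0$. Then $\int_{2B}\operatorname{tr}\tau\le C\int_B\operatorname{tr}\tau$ whenever $2B\Subset U$. If $\tau$ vanishes on a ball, it vanishes on $U$.*

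*Proof.* Let $h(R)=\int_{B(x_0,R)}\operatorname{tr}\tau$. Testing the equation with radial vector fields gives, for a.e. $R$,
$$h(R)=R\int_{\partial B(x_0,R)}\tau n\cdot n\ \ge\ \frac{1-\kappa}{d}\,R\,h'(R).$$
Thus $R^{-d/(1-\kappa)}h(R)$ is non-increasing, which gives the inequality. Vanishing on a ball also spreads to every concentric ball in $U$, and then to $U$ by connectedness. ∎

### 2.2. Constancy of the sign

Let $B$ be a ball. By Weyl's lemma, $L^2(B)$ is the orthogonal sum of the harmonic functions and of $\Delta H^2_0(B)$. We write $g=g_H+g_\perp$ accordingly. In this subsection $\|\cdot\|$ is the usual norm of $L^2(B)$.

**Lemma 2.2.** *For every $g\in L^2(B)$ of zero mean there is $u\in H^1_0(B;\mathbb R^d)$ with*
$$\operatorname{Tr}\varepsilon(u)=g,\qquad\|\operatorname{dev}\varepsilon(u)\|^2\le\beta^2\|g_H\|^2+(d-1)\|g_\perp\|^2.$$
*If $g_\perp=0$, then $u$ is smooth in $B$.*

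*Proof.* Let $B$ be the unit ball. We recall the Cosserats' computation, see [7, 14]. For $\pi\in L^2(B)$ let $u_\pi\in H^1_0$ solve $\Delta u_\pi=\nabla\pi$, and put $S\pi=\operatorname{div}u_\pi$. The operator $S$ is bounded, and $\|\nabla u_\pi\|^2=\int\pi\,S\pi$.

If $\pi=\Delta\psi$ with $\psi\in H^2_0$, then $u_\pi=\nabla\psi$ and $S\pi=\pi$. If $\pi$ is a homogeneous harmonic polynomial of degree $n\ge1$, then
$$u_\pi=\frac{(|x|^2-1)\nabla\pi}{2(2n+d-2)},\qquad S\pi=\frac n{2n+d-2}\,\pi.$$
These eigenvalues are at least $1/d$. Such polynomials provide an orthogonal basis of the harmonic functions of zero mean.

Take $\pi=\sqrt d\,S^{-1}g$ and $u=u_\pi$. Then $\operatorname{div}u=\sqrt d\,g$ and $\|\nabla u\|^2\le d^2\|g_H\|^2+d\|g_\perp\|^2$. The estimate follows from the identity
$$\|\operatorname{dev}\varepsilon(u)\|^2=\tfrac12\|\nabla u\|^2+\big(\tfrac12-\tfrac1d\big)\|\operatorname{div}u\|^2,$$
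valid in $H^1_0$. If $g_\perp=0$, then $\pi$ is harmonic, so $u$ is smooth. ∎

**Proposition 2.3.** *Let $U$ be open and connected, and let $\tau\in L^2_{\rm loc}(U;\mathcal K)$ be divergence-free. Then either $\tau=0$ a.e., or $\operatorname{Tr}\tau>0$ a.e., or $\operatorname{Tr}\tau<0$ a.e.*

*Proof.* Put $m=\operatorname{Tr}\tau$ and take a ball $B\Subset U$. Let $u$ correspond to $g=m-\langle m\rangle_B$ in Lemma 2.2. We have
$$\int_B\operatorname{dev}\tau\cdot\operatorname{dev}\varepsilon(u)=-\int_Bmg=-\|g\|^2,\qquad\beta^2\|\operatorname{dev}\tau\|^2\le\|g\|^2+|B|\langle m\rangle_B^2.$$
Expanding the square and using the lemma gives
$$\big\|\beta\operatorname{dev}\tau+\beta^{-1}\operatorname{dev}\varepsilon(u)\big\|^2+(1-\kappa^2)\|m_\perp\|^2\le|B|\,\langle m\rangle_B^2.\tag{2.2}$$

*Step 1. If $\langle m\rangle_B=0$, then $\tau=0$ in $B$.* By (2.2), $m$ is harmonic and $\operatorname{dev}\tau=-\beta^{-2}\operatorname{dev}\varepsilon(u)$. Hence $\tau$ is smooth in $B$.

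If $m\not\equiv0$, then $m$ changes sign. Choose a ball in $\{m>0\}$ that touches $\{m=0\}$ at a point $x_0\in B$. Hopf's lemma gives $\nabla m(x_0)\ne0$. Near $x_0$ the zero set of $m$ is thus a hypersurface, on which $\tau=0$.

Let $n$ be its unit normal at $x_0$. Then $\partial_i\tau(x_0)=n_iQ$, where
$$Q=\lim_{h\to0}\tau(x_0+hn)/h\in\mathcal K\setminus\{0\}.$$
But $Qn=\operatorname{div}\tau(x_0)=0$, which contradicts the invertibility of $Q$.

*Step 2. The function $m$ does not change sign.* Suppose $m>0$ on a subset of $B$ of positive measure. Then $\langle m\rangle_{B'}>0$ for some ball $B'\subset B$. Enlarge $B'$ continuously to $B$ through nested balls. By Step 1 the mean never vanishes, so $\langle m\rangle_B>0$. The same argument applies to $-m$. Therefore $m\ge0$ or $m\le0$ on each ball $B\Subset U$.

If $\tau$ vanishes on some ball, Lemma 2.1 applied along chains of overlapping balls gives $\tau=0$ in $U$. Otherwise no mean $\langle m\rangle_B$ vanishes, and by connectedness all of them have the same sign. We may assume that they are positive, so that $m\ge0$.

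*Step 3. In this case $m>0$ a.e.* By (2.2), $\|m_\perp\|_{2,B}\le C\langle m\rangle_B$. Hence $\|m_H\|_{1,B}\le C\langle m\rangle_B$, and the mean value property bounds $|m_H|$ by $C\langle m\rangle_B$ on $\frac12B$. With Lemma 2.1 we get
$$\|m\|_{2,\frac12B}\le C\langle m\rangle_{\frac12B}.$$
The Schwarz inequality now gives $|\{m>0\}\cap\frac12B|\ge c|B|$ for all balls $B\Subset U$. So $\{m=0\}$ has no point of density. ∎

## 3. Compliance minimization and the interior regularity of the stress

### 3.1. Preliminaries on the two design problems

The body is clamped on a set $\Gamma_0\subset\partial\Omega$ of positive surface measure. Let $\mathbf V$ consist of the fields in $W^{1,r'}(\Omega;\mathbb R^d)$ that vanish on $\Gamma_0$. Fix a load $f\in\mathbf V^*\setminus\{0\}$ and put
$$\Sigma_f=\Big\{\sigma\in L^r(\Omega;E^2_s):\ \int_\Omega\sigma\cdot\varepsilon(v)=f(v)\ \ \forall v\in\mathbf V\Big\}.$$
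The problems vp-IMD and sp-IMD minimize the compliance
$$\mathcal C(k,\mu)=\inf_{\sigma\in\Sigma_f}\int_\Omega\Big(\frac{a^2}{dk}+\frac{|D|^2}{2\mu}\Big)$$
under the respective condition (1.1), with the convention $0/0=0$.

To each method we attach a norm $\rho$ and the potential $W=\rho^r/r$:
$$\text{(vp)}\quad\rho(\sigma)=\big(|a|^r+\beta^{2-r}|D|^r\big)^{1/r},\qquad\qquad\text{(sp)}\quad\rho(\sigma)=|a|+\beta|D|.$$

**Theorem 3.1** ([1, Theorems 3.2, 3.3 and 4.1]). *The functional $\int_\Omega W(\sigma)$ has minimizers in $\Sigma_f$, called optimal stresses. There is $\hat v\in\mathbf V$ such that $\sigma\in\Sigma_f$ is optimal if and only if $\varepsilon(\hat v)\in\partial W(\sigma)$ a.e. The optimal designs are exactly the pairs*
$$\begin{aligned}&\text{(vp)}&&d\hat k=c_f|a|^{2-r},&&2\hat\mu=c_f|D/\beta|^{2-r},\\&\text{(sp)}&&d\hat k=c_f|a|\,\rho(\sigma)^{1-r},&&2\hat\mu=c_f|D/\beta|\,\rho(\sigma)^{1-r},\end{aligned}\tag{3.1}$$
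*where $\sigma$ is optimal and $c_f=\Lambda\big(\int_\Omega\rho(\sigma)^r\big)^{-1/p}$. Both moduli are zero where $\sigma=0$.*

The right-hand sides of (3.1) are locally Hölder continuous functions of $\sigma$, homogeneous of degree $2-r=2/(p+1)$.

The law $\varepsilon\in\partial W(\sigma)$ reads
$$\begin{aligned}&\text{(vp)}&&t=|a|^{r-2}a,&&e=\beta^{2-r}|D|^{r-2}D,\\&\text{(sp)}&&t=\rho^{r-1}\xi,&&e=\beta\rho^{r-1}N,\end{aligned}\tag{3.2}$$
where $\rho=\rho(\sigma)$, the tensor $N$ is trace-free, $|\xi|,|N|\le1$, $a=|a|\xi$ and $D=|D|N$. In [1] the vp law is printed with $\beta^{r-2}$. The factor $\beta^{2-r}$ is the one obtained by differentiating $W$.

Put $\Phi(X)=|X|^{(r-2)/2}X$. We shall use the standard equivalences
$$\big(|X|^{r-2}X-|Y|^{r-2}Y\big)\cdot(X-Y)\simeq(|X|+|Y|)^{r-2}|X-Y|^2\simeq|\Phi(X)-\Phi(Y)|^2.\tag{3.3}$$

**Lemma 3.2.** *Let $\varepsilon_i\in\partial W(\sigma_i)$ and $\rho_i=\rho(\sigma_i)$ for $i=1,2$. Put $J=(\sigma_1-\sigma_2)\cdot(\varepsilon_1-\varepsilon_2)$.*

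1. *In both methods, $J\ge c\,|\rho_1^{r/2}-\rho_2^{r/2}|^2$.*
2. *For vp-IMD, $J\ge c\,|\Phi(a_1)-\Phi(a_2)|^2+c\,|\Phi(D_1)-\Phi(D_2)|^2$.*
3. *For sp-IMD, $J\ge\frac\beta2\rho_2^{r-1}|D_1||N_1-N_2|^2$ whenever $D_1,D_2\ne0$.*
4. *For sp-IMD, if $\varepsilon_1=\varepsilon_2$, then $\rho_1=\rho_2$, $a_1a_2\ge0$ and $\sigma_1-\sigma_2\in\mathcal K$.*

*Proof.* Since $\sigma_i\cdot\varepsilon_i=\rho_i^r$ and $\sigma_i\cdot\varepsilon_j\le\rho_i\rho_j^{r-1}$, we have $J\ge(\rho_1-\rho_2)(\rho_1^{r-1}-\rho_2^{r-1})$. Items 1 and 2 now follow from (3.2) and (3.3).

Item 3 follows in the same way from the sharper bound
$$\sigma_1\cdot\varepsilon_2\le\rho_2^{r-1}\big(\rho_1-\beta|D_1|(1-N_1\cdot N_2)\big).$$

In item 4, the equality $\rho_1=\rho_2$ follows from item 1. If this value is zero, there is nothing more to prove. Otherwise $\xi_1=\xi_2$ and $N_1=N_2$. Hence $a_1a_2\ge0$ and
$$\beta|D_1-D_2|\le\beta\big||D_1|-|D_2|\big|=\big||a_1|-|a_2|\big|\le|a_1-a_2|.\qquad∎$$

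A *local solution* in an open set $U$, with body force $q$, is a pair $(\sigma,v)\in L^r_{\rm loc}\times W^{1,r'}_{\rm loc}$ such that
$$-\operatorname{div}\sigma=q,\qquad\varepsilon(v)\in\partial W(\sigma)\ \text{ a.e.}$$
For $U\subset\Omega$, every optimal stress forms a local solution together with $\hat v$. In that case $q$ always denotes the restriction of $f$ to $C_c^\infty(U;\mathbb R^d)$.

If $W$ is replaced by $W_\delta=W+\frac\delta r|\cdot|^r$, where $0\le\delta\le1$, we speak of a *$\delta$-solution*.

### 3.2. Differentiability of the stress

For $\sigma\in W^{1,r}_{\rm loc}$ define $G\ge0$ by
$$\begin{aligned}&\text{(vp)}&&G^2=|a|^{r-2}|\nabla a|^2+|D|^{r-2}|\nabla D|^2,\\&\text{(sp)}&&G^2=\rho^{r-2}|\nabla\rho|^2+\rho^{r-1}|D||\nabla N|^2.\end{aligned}$$
Here $\nabla N$ is the pointwise derivative of $D/|D|$ on $\{D\ne0\}$. The four terms are set to zero where, respectively, $a$, $D$, $\rho$ and $D$ vanish.

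If $-\operatorname{div}\sigma=q$, then in both methods
$$|\nabla a|\le C(|\nabla D|+|q|),\qquad|\nabla\sigma|\le C\big(\rho^{1-r/2}G+|q|\big)\qquad\text{a.e.}\tag{3.4}$$
The first bound follows from the equilibrium equation $\nabla a/\sqrt d+\operatorname{div}D=-q$. The second is evident for vp-IMD. For sp-IMD it follows from the first on the set $\{D=0\}$.

On $\{D\ne0\}$ the inequality $|D|\le\rho$ gives
$$|D||\nabla N|\le|D|^{1-r/2}G.\tag{3.5}$$
Moreover, $\operatorname{div}D=N\nabla|D|+|D|\operatorname{div}N$. Equilibrium and (2.1) therefore yield
$$\beta\big|\nabla|D|\big|\le|\nabla\rho|+|\nabla a|\le|\nabla\rho|+\sqrt{d-1}\,\big|\nabla|D|\big|+C\big(|D||\nabla N|+|q|\big).$$
As $\beta>\sqrt{d-1}$, this bounds $\nabla|D|$, and then $\nabla D$ and $\nabla a$. So (3.4) holds: equilibrium controls the derivative that the sp-IMD energy does not.

**Lemma 3.3.** *Let $(\sigma,v)$ be a $\delta$-solution in $U$ with $q\in W^{1,r}_{\rm loc}$. If $\delta>0$, then $\sigma\in W^{1,r}_{\rm loc}$.*

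*Whenever $\sigma\in W^{1,r}_{\rm loc}$, the case $\delta=0$ included, we have*
$$\int\varphi G^2\le C\int\big(|\nabla\varphi||\nabla\sigma|+\varphi|\nabla q|\big)|\nabla v-\nabla z|+C\Big|\int\varphi\,\nabla\sigma\cdot\nabla\varepsilon(z)\Big|\tag{3.6}$$
*for all $0\le\varphi\in C_c^\infty(U)$ and all fields $z$ smooth near $\operatorname{supp}\varphi$. In that case $\rho^{r/2}$, and for vp-IMD also $\Phi(a)$ and $\Phi(D)$, lie in $H^1_{\rm loc}$, with gradients bounded by $CG$.*

*Proof.* Let $\Delta^h$ be the difference quotient in the direction $x_i$, and put $w=\Delta^hv-\partial_iz$. Testing $-\operatorname{div}\Delta^h\sigma=\Delta^hq$ with $\varphi w$ gives
$$\int\varphi\,\Delta^h\sigma\cdot\Delta^h\varepsilon(v)=\int\Big[\varphi\,\Delta^hq\cdot w-\Delta^h\sigma\cdot(w\otimes\nabla\varphi)+\varphi\,\Delta^h\sigma\cdot\partial_i\varepsilon(z)\Big].\tag{3.7}$$

Let $\delta>0$, $\varphi=\eta^2$ and $z=0$. By (3.3) and Hölder's inequality, the left-hand side is at least $c'\|\eta\Delta^h\sigma\|_{L^r}^2$. The right-hand side is at most $C'(1+\|\eta\Delta^h\sigma\|_{L^r})$. The constants $c',C'>0$ do not depend on $h$, so $\sigma\in W^{1,r}_{\rm loc}$.

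Now let $\sigma\in W^{1,r}_{\rm loc}$ and $\delta\ge0$. The right-hand side of (3.7) converges as $h\to0$, since the quotients of $\sigma,q$ converge in $L^r_{\rm loc}$ and those of $v$ in $L^{r'}_{\rm loc}$.

The integrand on the left is non-negative. It obeys the lower bounds of Lemma 3.2, because the $\delta$-term of the law is monotone. Along a sequence $h\to0$, its lower limit, summed over $i$, is thus at least $c\varphi G^2$ a.e. Fatou's lemma gives (3.6).

Finally, (3.7) and items 1 and 2 of Lemma 3.2 bound the difference quotients of the listed functions in $L^2_{\rm loc}$. The bounds on their gradients follow from the chain rule off their zero sets. ∎

**Theorem 3.4.** *In either method, let $(\sigma,v)$ be a local solution in $U$ with $q\in W^{1,r}_{\rm loc}(U)$. Then*
$$\sigma\in W^{1,r}_{\rm loc}(U),\qquad G\in L^2_{\rm loc}(U),\qquad\rho(\sigma)^{r/2}\in H^1_{\rm loc}(U).$$
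*In particular, $\sigma\in L^{3r}_{\rm loc}$, and $\sigma\in L^s_{\rm loc}$ for all finite $s$ if $d=2$. If $q=0$, then for every ball $B$ of radius $R$ with $2B\subset U$,*
$$\int_B|\nabla\rho^{r/2}|^2\le CR^{-2}\int_{2B}\rho^r.\tag{3.8}$$

*Proof.* Fix a ball $B'\Subset U$ and put
$$Z=\Big\{\tau\in L^r(B';E^2_s):\ \int_{B'}\tau\cdot\varepsilon(w)=0\ \ \forall w\in W^{1,r'}(B';\mathbb R^d)\Big\}.$$
For $\delta>0$ let $\sigma_\delta$ minimize $\int_{B'}W_\delta$ over $\sigma+Z$. By Korn's inequality the space $\varepsilon(W^{1,r'})$ is closed in $L^{r'}$, so it is the annihilator of $Z$. The optimality condition therefore provides $v_\delta$ such that $(\sigma_\delta,v_\delta)$ is a $\delta$-solution in $B'$. After subtracting a rigid motion,
$$\int_{B'}|\nabla v_\delta|^{r'}\le C\int_{B'}|\sigma_\delta|^r\le C\int_{B'}|\sigma|^r.$$

Apply (3.6) with $z=0$ and $\varphi=\eta^2$, where $\eta\in C_c^\infty(B')$. Then use (3.4), Young's inequality, and Hölder's inequality with $(2-r)/r+2/r'=1$. This gives
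$$\int\eta^2G_\delta^2\le C\|\nabla\eta\|_\infty^2\int_{B'}|\sigma|^r+C_\eta\|q\|_{W^{1,r}(B')}\|\sigma\|_{L^r(B')}^{r-1}.\tag{3.9}$$
Thus $\rho(\sigma_\delta)^{r/2}$ is bounded in $H^1_{\rm loc}(B')$. By (3.4), $\sigma_\delta$ is bounded in $W^{1,r}_{\rm loc}(B')$. Along a sequence $\delta\to0$, the fields $\sigma_\delta$ converge weakly in $L^r(B')$ to some
$$\sigma_0\in(\sigma+Z)\cap W^{1,r}_{\rm loc}\cap L^{3r}_{\rm loc},\qquad\int_{B'}W(\sigma_0)\le\int_{B'}W(\sigma).$$

We claim that $\sigma_0=\sigma$. The function $W(\sigma_0)-W(\sigma)-\varepsilon(v)\cdot(\sigma_0-\sigma)$ is non-negative and has a non-positive integral. It therefore vanishes a.e., which means that $\varepsilon(v)\in\partial W(\sigma_0)$. For vp-IMD, item 2 of Lemma 3.2 proves the claim.

For sp-IMD, item 4 gives $\rho(\sigma)=\rho(\sigma_0)\in L^2_{\rm loc}$ and $\tau:=\sigma_0-\sigma\in\mathcal K$ a.e. Proposition 2.3 applies to $\tau$. Taking $w=x$ in the definition of $Z$ gives $\int_{B'}\operatorname{tr}\tau=0$, so $\tau=0$.

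Consequently $\sigma\in W^{1,r}_{\rm loc}$, and Lemma 3.3 and the derivation of (3.9) apply to $(\sigma,v)$ itself. This yields the remaining assertions, including (3.8) for $2B\Subset U$. The case $2B\subset U$ follows by exhaustion. ∎

### 3.3. Higher integrability under rough loads

We use a special case of Shen's form [17, Theorem 4.2.3] of the Caffarelli–Peral argument [5].

*Let $2<\ell<m$, $u\in L^2(4B_*)$ and $w\in L^\ell(4B_*)$, where $B_*$ is a ball. Suppose that for each ball $B$ with $4B\subset4B_*$ there is a function $u^B$ on $2B$ with*
$$\|u^B\|_{m,2B}\le K\|u\|_{2,4B},\qquad\|u-u^B\|_{2,2B}\le\eta\|u\|_{2,4B}+\|w\|_{2,4B}.\tag{3.10}$$
*If $\eta$ is smaller than a positive number depending only on $d,\ell,m,K$, then $u\in L^\ell(B_*)$.*

**Theorem 3.5.** *Let $r<s<\infty$ if $d=2$, and $r<s<3r$ if $d=3$. In either method, a local solution with $q\in W^{-1,s}_{\rm loc}(U)$ satisfies $\sigma\in L^s_{\rm loc}(U)$. The moduli (3.1) then lie in $L^{s(p+1)/2}_{\rm loc}(U)$.*

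*Proof.* Take a ball $4B_*\Subset U$ on which $q=-\operatorname{div}F$ with $F\in L^s$. For $4B\subset4B_*$, let $v^0$ minimize $\int_{4B}W^*(\varepsilon(\cdot))$ over $v+W^{1,r'}_0(4B)$, where $W^*$ is the convex conjugate of $W$. The optimality condition provides $\sigma^0\in L^r(4B)$ such that $(\sigma^0,v^0)$ is a local solution with zero body force.

The constitutive law gives $W^*(\varepsilon)=\rho(\sigma)^r/r'$. By minimality, $\|\rho(\sigma^0)\|_{r,4B}\le\|\rho(\sigma)\|_{r,4B}$.

Put $u=\rho(\sigma)^{r/2}$, $u^B=\rho(\sigma^0)^{r/2}$ and $\ell=2s/r$. Choose $m=6$ if $d=3$, and any finite $m>\ell$ if $d=2$. The first inequality in (3.10) follows from (3.8) and Sobolev's inequality.

By item 1 of Lemma 3.2 and Korn's inequality,
$$\begin{aligned}\|u-u^B\|_{2,4B}^2&\le C\big\langle(\sigma-\sigma^0)\cdot\varepsilon(v-v^0)\big\rangle_{4B}\\&=C\big\langle F\cdot\nabla(v-v^0)\big\rangle_{4B}\le C\|F\|_{r,4B}\|\rho(\sigma)\|_{r,4B}^{r-1}.\end{aligned}$$
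Young's inequality gives the second inequality in (3.10) for any $\eta>0$, with $w=C_\eta|F|^{r/2}\in L^\ell$. Hence $u\in L^\ell(B_*)$, that is, $\sigma\in L^s(B_*)$. ∎

## 4. Uniqueness in the sp-IMD method

**Theorem 4.1.** *Let $d\in\{2,3\}$ and $1<p<\infty$. Let $U\subset\Omega$ be open and connected, with $|\Omega\setminus U|=0$. Assume one of the following:*

- *(a) $\overline{\Gamma_0}\ne\partial\Omega$ and $q\in H^{-1}_{\rm loc}(U)$;*
- *(b) $\Gamma_0=\partial\Omega$ and $q\in W^{1,r}_{\rm loc}(U)$.*

*Then sp-IMD has exactly one optimal stress and exactly one optimal design $(\hat k,\hat\mu)$.*

*Proof.* By Theorem 3.1 it suffices to treat the stress. Let $\sigma_1\ne\sigma_2$ be optimal and put $\tau=\sigma_1-\sigma_2$. Both stresses correspond to the same $\hat v$, so $\tau\in\mathcal K$ a.e. by Lemma 3.2.

Theorem 3.5 in case (a), and Theorem 3.4 in case (b), give $\tau\in L^2_{\rm loc}(U)$. Here we use that $r<2<3r$. By Proposition 2.3, after exchanging $\sigma_1$ and $\sigma_2$ if necessary,
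$$\operatorname{Tr}\tau>0\quad\text{a.e. in }\Omega.\tag{4.1}$$

*Case (a).* Take a ball $B$ centred on $\partial\Omega$ and disjoint from $\Gamma_0$. Extend $\tau$ by zero to $B\setminus\Omega$. Every field in $C_c^\infty(B;\mathbb R^d)$ restricts to an element of $\mathbf V$, so the extension is divergence-free in $B$. It is integrable, has values in $\mathcal K$, and has non-negative trace. It vanishes on the non-empty open set $B\setminus\overline\Omega$. By Lemma 2.1 it vanishes in $B$, contrary to (4.1).

*Case (b).* The stress $\sigma=\frac12(\sigma_1+\sigma_2)$ is optimal, and $a=\operatorname{Tr}\sigma\in W^{1,r}_{\rm loc}(U)$. Since $a_1a_2\ge0$,
$$|\tau|\le C|a_1-a_2|\le C|a|.$$
Put $\chi_h=\min\{a_+/h,1\}$ for $h>0$. As $\tau\in W^{1,r}_{\rm loc}(U)$, the product rule gives
$$|\operatorname{div}(\chi_h\tau)|\le|\tau||\nabla\chi_h|\le C|\nabla a|\,\mathbf 1_{\{0<a<h\}}.$$
The right-hand side tends to zero in $L^1_{\rm loc}(U)$. Thus $\mathbf 1_{\{a>0\}}\tau$ is divergence-free, and by Proposition 2.3 it is either zero a.e. or non-zero a.e.

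By (4.1), $a\ne0$ a.e. Hence $a$ has one strict sign a.e. in $\Omega$, and by (3.2) so does $\operatorname{div}\hat v$. This is impossible, because $\hat v=0$ on $\partial\Omega$ implies $\int_\Omega\operatorname{div}\hat v=0$. ∎

The theorem puts no condition on the tractions beyond $f\in\mathbf V^*$. Finitely many point forces are handled by removing their points from $U$. Moreover, $L^r\subset H^{-1}_{\rm loc}$ if $d=2$, and $L^{6/5}\subset H^{-1}_{\rm loc}$ if $d=3$. Case (a) therefore covers all loads displayed in [1, (3.3)–(3.4)] when $d=2$, or when $d=3$ and $p\ge3/2$. For the remaining exponents it covers those whose body force is locally in $L^{6/5}$.

The conclusion cannot be extended to the displacement.

**Example 4.2.** Let $\Omega=(0,1)^d$ be clamped on $\{x_d=0\}$ and loaded by the normal traction $n/\sqrt d$ on the other faces. The stress $\sigma=I/\sqrt d$ is admissible, with $a=1$ and $D=0$. The sp-IMD law (3.2) reduces to $t=1$ and $|e|\le\beta$.

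The field $v=(0,\dots,0,\sqrt d\,x_d)$ has $t=1$ and $|e|=\sqrt{d-1}<\beta$. The law remains satisfied after adding any compactly supported divergence-free field with a small Lipschitz constant. So the optimal displacement is not unique and need not be $C^1$.

## 5. Continuity of the optimal moduli in the plane

### 5.1. An estimate common to both methods

Throughout this section $d=2$, and $(\sigma,v)$ is a local solution in $U$ with locally Lipschitz $q$. By Theorem 3.4 and (3.4), we have $\sigma,\varepsilon(v)\in L^6_{\rm loc}$ and $\nabla\sigma\in L^{3/2}_{\rm loc}$.

Fix $U'\Subset U$ and a number $A\ge1$ that bounds $\|q\|_{W^{1,\infty}(U')}$ and $\|e\|_{L^6(U')}$. Let $B\subset U'$ be a ball of radius $R\le1$. We write
$$\operatorname{osc}g=\min_{g_0}\|g-g_0\|_{6,B},$$
the minimum being taken over constants.

In complex notation, $\operatorname{dev}\varepsilon(w)$ is a constant multiple of $\partial w/\partial\bar\zeta$, where $\zeta=x_1+ix_2$. Let $e_0$ realize $\operatorname{osc}e$. The Cauchy transform and the $L^6$ boundedness of the Beurling transform give a field $w$ with
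$$\operatorname{dev}\varepsilon(w)=e-e_0\ \text{ in }B,\qquad\|\nabla w\|_{6,B}\le C\operatorname{osc}e.$$
Then $z=v-w$ is the sum of a holomorphic map and a linear map. Its deviatoric strain is constant, and $\psi=\operatorname{Tr}\varepsilon(z)$ is harmonic, with
$$\|t-\psi\|_{6,B}\le C\operatorname{osc}e.\tag{5.1}$$
Insert this $z$ in (3.6), with $\varphi$ a cut-off between $\frac12B$ and $\frac34B$. We obtain
$$\int_{\frac12B}G^2\le C\big(R\|\nabla\sigma\|_{6/5,B}+AR^2\big)\operatorname{osc}e+C\int_{\frac34B}|\nabla a||\nabla\psi|.\tag{5.2}$$

This estimate will be iterated on the balls $B_j=B(x_0,R_j)\subset U'$, where $R_j=2^{-j}R_0$ and $R_0\le1$. Put
$$g_j=R_j\|G\|_{12/7,B_j}+AR_j^{1/3},\qquad T_j=\sum_{i\ge j}g_i^2.$$
Hölder's inequality on annuli gives
$$R_j\|G\|_{12/7,B_j}\le C\sum_{i\ge j}2^{-(i-j)/6}\,\|G\|_{L^2(B_i\setminus B_{i+1})}.$$
By Young's inequality for convolutions, $T_j\le C\int_{B_j}G^2+CA^2R_j^{2/3}$. In particular, $T_0\to0$ as $R_0\to0$, uniformly in $x_0$. Since $T_j=g_j^2+T_{j+1}$, we also have
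$$T_j\le Cg_j^2+C\int_{B_{j+1}}G^2.\tag{5.3}$$

### 5.2. The vp-IMD method

**Theorem 5.1.** *Let $d=2$ and $1<p<\infty$, and let the body force be locally Lipschitz in an open set $U\subset\Omega$. There is $\alpha=\alpha(p)>0$ such that the vp-IMD solution satisfies*
$$\sigma,\ \nabla\hat v,\ \hat k,\ \hat\mu\in C^{0,\alpha}_{\rm loc}(U).$$

*Proof.* By (5.1) and harmonicity, $|\nabla\psi|\le CR^{-1}(\operatorname{osc}t+\operatorname{osc}e)$ on $\frac34B$. Insert this in (5.2). In the terms multiplied by $\operatorname{osc}e$, use the first bound in (3.4) to replace $\nabla a$ by $\nabla D$. As $\operatorname{osc}e\le AR^{-1/3}$, we get
$$\int_{\frac12B}G^2\le CR\big(\|\nabla D\|_{6/5,B}\operatorname{osc}e+\|\nabla a\|_{6/5,B}\operatorname{osc}t\big)+CA^2R^{2/3}.\tag{5.4}$$
Each part of the stress is now paired only with its own part of the strain.

Let $X=\Phi(D)$, $X_0=\langle X\rangle_B$, $\omega=\|X-X_0\|_{6,B}$ and $\gamma=(2-r)/r\in(0,1)$. Then $D=|X|^\gamma X$ and $e=\beta^{2-r}|X|^{-\gamma}X$. Hölder's inequality gives
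$$\|\nabla D\|_{6/5,B}\le C(|X_0|+\omega)^\gamma\|G\|_{3/2,B}.$$
The elementary inequality
$$\big||X|^{-\gamma}X-|X_0|^{-\gamma}X_0\big|\le C(|X|+|X_0|)^{-\gamma}|X-X_0|$$
gives $|X_0|^\gamma\operatorname{osc}e\le C\omega$ and $\operatorname{osc}e\le C\omega^{1-\gamma}$. By the Sobolev–Poincaré inequality, $\omega\le CR\|G\|_{3/2,B}$. Therefore
$$\|\nabla D\|_{6/5,B}\operatorname{osc}e\le CR\|G\|_{3/2,B}^2.$$
The same argument applies to $a$ and $t$.

Hence (5.3) and (5.4) yield
$$T_j\le Cg_j^2=C(T_j-T_{j+1}).$$
So $T_j$ decays geometrically, at a rate depending only on $p$. The mean oscillations of $\Phi(a)$ and $\Phi(D)$ on $B_j$ are at most $Cg_j$. By Campanato's criterion, both functions are locally Hölder continuous.

The stress, the strain and the moduli are locally Hölder functions of $\Phi(a)$ and $\Phi(D)$. Finally, Schauder estimates for $\Delta\hat v=2\operatorname{div}\varepsilon(\hat v)-\nabla\operatorname{tr}\varepsilon(\hat v)$ give the claim for $\nabla\hat v$. ∎

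### 5.3. The sp-IMD method

Here the oscillation of the strain need not decay, as Example 4.2 shows, and the previous iteration fails where $D$ is small. We compensate with an approximate maximum principle for the principal stresses, whose error is small precisely there. It comes from writing equilibrium in the principal axes, as in the classical Lamé–Maxwell equations.

**Theorem 5.2.** *Let $d=2$ and $1<p<\infty$, and let the body force be locally Lipschitz in an open set $U\subset\Omega$. Then every optimal sp-IMD stress and design is continuous in $U$. More precisely, for each compact $K\subset U$ there is a constant $C_K$, depending on the solution, such that*
$$|\sigma(x)-\sigma(y)|\le C_K\,\big|\log|x-y|\big|^{-1/(4p+5)}\qquad\big(x,y\in K,\ 0<|x-y|\le\tfrac12\big).$$

*Proof.* Take $U'\supset K$, and put
$$\theta=\frac{2-r}8=\frac1{4(p+1)},\qquad\vartheta=\frac\theta{1+\theta}=\frac1{4p+5}.$$

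*Step 1. The harmonic term.* Let $\omega=\operatorname{osc}\rho^{r-1}+\operatorname{osc}e$, and let $t_0\ge0$ realize $\operatorname{osc}\rho^{r-1}$. Put $Y=|\rho^{r-1}-t_0|+|t-\psi|$. By (5.1), $\|Y\|_{6,B}\le C\omega$.

The law (3.2) gives $|t|\le\rho^{r-1}$, with equality where $a\ne0$. Thus
$$|\psi|\le t_0+Y\ \text{ a.e. in }B,\qquad|\psi|\ge t_0-Y\ \text{ a.e. on }\{a\ne0\}.$$
By the mean value property, $|\psi|\le t_0+C_1\omega$ on $\frac78B$. The gradient estimate for the non-negative harmonic functions $t_0+C_1\omega\pm\psi$ gives
$$|\nabla\psi|\le CR^{-1}\big(t_0+C_1\omega-|\psi|\big)\quad\text{on }\tfrac34B.$$
On $\{a\ne0\}$ the right-hand side is at most $CR^{-1}(\omega+Y)$. On $\{a=0\}$ we have $\nabla a=0$ a.e. Hence (5.2) becomes
$$\int_{\frac12B}G^2\le C\big(R\|\nabla\sigma\|_{6/5,B}+AR^2\big)\,\omega.\tag{5.5}$$

*Step 2. A summable quantity.* Let $x_0\in K$, and let $R_0$ be so small that $T_0\le1$. Fix an integer $n$. In Steps 2–4 all indices satisfy $j\le n$, and no constant depends on $n$. Put
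$$M=1+\max_{j\le n}\|\rho\|_{6,B_j},\qquad\tilde g_j=\frac{g_j}{M^{r/2}},\qquad\tilde T_j=\frac{T_j}{M^r},\qquad b_j=\frac{\|D\|_{6,B_j}}M.$$
The last three numbers are at most $1$. Write $\sigma_j=\langle\sigma\rangle_{B_j}$ and $D_j=\operatorname{dev}\sigma_j$.

We have $\|\rho^{1-r/2}\|_{12,B_j}\le M^{1-r/2}$ and $\frac1{12}+\frac7{12}=\frac23$. So the Sobolev–Poincaré inequality and (3.4) give
$$\|\sigma-\sigma_j\|_{6,B_j}\le CR_j\|\nabla\sigma\|_{3/2,B_j}\le CM\tilde g_j.\tag{5.6}$$

Let $\omega_j$ be the quantity $\omega$ for the ball $B_j$. Clearly $\omega_j\le CM^{r-1}$. If $D_j\ne0$, then $\rho_j:=\rho(\sigma_j)$ lies between $|D_j|$ and $M$, and pointwise
$$|\rho^{r-1}-\rho_j^{r-1}|\le\rho_j^{r-2}|\rho-\rho_j|,\qquad\Big|N-\frac{D_j}{|D_j|}\Big|\le\frac{2|D-D_j|}{|D_j|}.$$
It follows that $|D_j|\,\omega_j\le CM^{r-1}\|\sigma-\sigma_j\|_{6,B_j}$. This is trivially true also for $D_j=0$. As $Mb_j\le|D_j|+\|\sigma-\sigma_j\|_{6,B_j}$, we conclude that
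$$b_j\omega_j\le CM^{r-1}\tilde g_j.$$

By (5.3), (5.5) and (5.6), $\tilde T_j\le C\tilde g_j^2+C\tilde g_j\,\omega_jM^{1-r}$. The two bounds on $\omega_j$ therefore give
$$\tilde T_j\le C\tilde g_j,\qquad b_j\tilde T_j\le C\tilde g_j^2.\tag{5.7}$$
Use the second inequality, then the first, and then $\tilde g_j^2=\tilde T_j-\tilde T_{j+1}$:
$$b_j^\theta\tilde g_j\le C\tilde g_j^{1+2\theta}\tilde T_j^{-\theta}\le C\tilde g_j^2\,\tilde T_j^{\theta-1}\le C\big(\tilde T_j^\theta-\tilde T_{j+1}^\theta\big).$$
Summation yields
$$\sum_{j\le n}b_j^\theta\tilde g_j\le CT_0^\theta.\tag{5.8}$$

*Step 3. The deviator.* Let $X_j=D_j/M$. We have $|X_j|+|X_{j+1}|\le Cb_j$, and (5.6) gives $|X_{j+1}-X_j|\le C\tilde g_j$. So the increments of $|X_j|^\theta X_j$ are at most $Cb_j^\theta\tilde g_j$.

The inverse of the map $X\mapsto|X|^\theta X$ is Hölder continuous with exponent $1/(1+\theta)$. By (5.8),
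$$|D_j-D_0|\le CMT_0^\vartheta.\tag{5.9}$$

*Step 4. The principal stresses.* The eigenvalues of $\sigma$ are $\lambda_\pm=(a\pm|D|)/\sqrt2$. For $L\in\mathbb R$ let $P=(\sigma-LI)_+$ be the positive part of the tensor. It is a Lipschitz function of $\sigma$, so $P\in W^{1,3/2}_{\rm loc}$. We claim that
$$|\operatorname{div}P|\le C|D|^{1-r/2}G+|q|\quad\text{a.e.}\tag{5.10}$$

On $\{D=0\}$ we have $P=(a/\sqrt2-L)_+I$ and $\nabla a/\sqrt2=-q$ a.e., which gives the claim there.

On $\{D\ne0\}$ let $\Pi_\pm=\frac12(I\pm\sqrt2N)$ be the spectral projections. Equilibrium reads
$$\Pi_+\nabla\lambda_++\Pi_-\nabla\lambda_-=-q-|D|\operatorname{div}N,$$
and the two terms on the left are orthogonal. Moreover,
$$\operatorname{div}P=\sum_\pm\mathbf 1_{\{\lambda_\pm>L\}}\Pi_\pm\nabla\lambda_\pm+\frac{(\lambda_+-L)_+-(\lambda_--L)_+}{\sqrt2}\operatorname{div}N.$$
Hence $|\operatorname{div}P|\le|q|+2|D||\operatorname{div}N|$, and (3.5) proves (5.10).

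We now choose inductively circles $S_j\subset B_j\setminus\overline{B_{j+1}}$, centred at $x_0$, on which $\sigma$ is absolutely continuous and equals its trace. Put $L_j=\max_{S_j}\lambda_+$. By Fubini's theorem and (5.6), we can choose $S_0$ so that
$$L_0\le\lambda_+(\sigma_0)+CM\tilde g_0.$$

Given $S_j$, take $L=L_j$ and $u=(\lambda_+-L_j)_+\le\operatorname{tr}P$. Since $P=0$ on $S_j$, integration by parts over the disc bounded by $S_j$ gives
$$\int\operatorname{tr}P=-\int(x-x_0)\cdot\operatorname{div}P.$$
From (5.10), Hölder's inequality and $4\theta=1-r/2$ we obtain
$$\|u\|_{1,B_{j+1}}\le CM\big(b_j^{4\theta}\tilde g_j+AR_j\big).$$
By (5.6), also $R_j\|\nabla u\|_{3/2,B_{j+1}}\le CM\tilde g_j$.

Choose $S=S_{j+1}$ so that the means of $u$ and of $|\nabla u|^{3/2}$ over $S$ are at most $C$ times their means over $B_{j+1}$. Integrating the derivative of $u^{4/3}$ along $S$ gives
$$\max_Su^{4/3}\le\langle u\rangle_S^{4/3}+C\langle u\rangle_S^{1/3}\,R_j\big\langle|\nabla u|^{3/2}\big\rangle_S^{2/3}.$$
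As $b_j$, $\tilde g_j$ and $AR_j$ are at most $1$, we conclude that
$$L_{j+1}-L_j\le\max_Su\le CM\big(b_j^\theta\tilde g_j+(AR_j)^{1/4}\big).$$

Now sum over $j$, using (5.8) and $\sum_j(AR_j)^{1/4}\le CT_0^{1/8}\le CT_0^\theta$. This gives
$$L_j\le\lambda_+(\sigma_0)+CMT_0^\theta.$$
By the trace inequality and (5.6), $\langle|\sigma-\sigma_j|\rangle_{S_j}\le CM\tilde g_j$. So $\lambda_+(\sigma_j)\le L_j+CM\tilde g_j$. The same reasoning applies to the local solution $(-\sigma,-v)$. Therefore
$$\lambda_+(\sigma_j)\le\lambda_+(\sigma_0)+CMT_0^\theta,\qquad\lambda_-(\sigma_j)\ge\lambda_-(\sigma_0)-CMT_0^\theta.\tag{5.11}$$

*Step 5. Conclusion.* Since $a=\sqrt2\lambda_+-|D|=\sqrt2\lambda_-+|D|$, the estimates (5.9) and (5.11) bound $\operatorname{Tr}(\sigma_j-\sigma_0)$ from both sides. Hence
$$|\sigma_j-\sigma_0|\le CMT_0^\vartheta\qquad(j\le n).\tag{5.12}$$
Together with (5.6), this gives $M\le1+C|\sigma_0|+CMT_0^\vartheta$. Fix $R_0$ so small that the last term is at most $M/2$ for every $x_0\in K$. Then $M$ is bounded independently of $n$ and of $x_0\in K$.

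The first inequality in (5.7) now gives $T_j^2\le C_K(T_j-T_{j+1})$ for all $j$. Thus $T_{j+1}^{-1}-T_j^{-1}\ge C_K^{-1}$, and $T_j\le C_K/j$. Applying (5.12) with $B_j$ as the initial ball, we get
$$|\sigma_i-\sigma_j|\le C_K\,j^{-\vartheta}\qquad(i\ge j\ge1).$$
So the means converge uniformly on $K$. Their limit defines a continuous representative of $\sigma$ in $U$.

If $|x-y|\le R_{j+1}$, then $B(y,R_{j+1})\subset B(x,R_j)$. By (5.6), the means over these two balls differ by at most $C_Kj^{-1/2}$. Hence $|\sigma(x)-\sigma(y)|\le C_Kj^{-\vartheta}$, which is the stated estimate. The moduli are continuous by (3.1). ∎

## 6. Final remarks

### 6.1. Comparison of the two methods

Under the assumptions of Theorem 4.1, the two methods do not differ as regards uniqueness of the design or of the stress. They do differ as regards the displacement.

Consider a plate loaded only by tractions, with an open part of its boundary unclamped, as in the numerical examples of [1]. Each method then has a single optimal design, and its moduli are continuous throughout $\Omega$. A blow-up of the kind discussed in [1, Section 8.4] can occur only at the boundary.

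### 6.2. Remaining questions

We do not know whether the assumptions on the load in Theorem 4.1 can be removed, or whether the logarithmic modulus in Theorem 5.2 can be replaced by a Hölder one. Continuity in three dimensions and regularity up to the boundary are not addressed here. Our constants depend on $p$, so the results make no claim about the original IMD problem, where $p=1$.
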